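\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}

\title{The price of anarchy of electronic markets with limited supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study price competition among sellers who can run out of stock. Each seller has at most $k$ copies of one distinct item and posts a price no lower than its cost. Buyers arrive one at a time and take a utility maximizing set of the items that remain, breaking ties by size and then lexicographically. We prove that when the buyers have known gross substitutes valuations, the price of anarchy is $\Theta(1+\log k)$. The upper bound holds for every arrival order and for all pure, mixed and coarse correlated equilibria, however many buyers and sellers there are. If the valuations are drawn independently from finite distributions whose probabilities are all at least $\rho$, the tight bound is $\Theta(1+\log(k/\rho))$.

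No larger class of valuations has such a guarantee. Every monotone valuation outside gross substitutes, with a suitable lexicographic rule, can be joined by one unit demand buyer and one additive buyer so that a market clearing pure equilibrium is arbitrarily inefficient, already for $k=1$. Finally, we answer a question of Borodin and Rakheja by giving a market that has no pure equilibrium under any ordering of its buyers.
\end{abstract}

\section{Introduction}

Do goods reach the buyers who value them when every seller sets its own price and buyers are served as they come? Many electronic markets work in this way. Nobody computes market clearing prices, and a buyer who finds an item sold out chooses among what is left. Welfare can then be lost in two ways. A seller may keep its price high and leave copies unsold. It may also sell out to early buyers who value the item far less than those who come later.

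Babaioff, Nisan and Paes Leme \cite{BNP} introduced the pricing game between sellers of distinct items who face one buyer with a combinatorial valuation. Borodin and Rakheja \cite{BR} extended it to $m$ submodular buyers. With unlimited supply only the first kind of loss is present. For that case, without production costs, they show that pure equilibria are within a factor $H_m=\sum_{j\le m}1/j$ of the optimal welfare. For limited supply they show that pure equilibria may fail to exist even approximately, and they leave the price of anarchy open.

We determine this price of anarchy up to a constant factor, and we identify the largest class of valuations on which it is bounded. For gross substitutes buyers with lexicographic tie-breaking, the worst loss in the whole market is of the same order as the worst loss caused by a single monopolist with $k$ copies, namely $\log k$. Thus rationing and the interaction between items cost only a constant factor more in the worst case. The guarantee does not depend on the existence of a pure equilibrium, and it is approached by sellers who learn from their own sales alone. On the other hand, admitting any one valuation outside gross substitutes makes the loss unbounded. In particular, submodularity is enough when supply is unlimited and is not enough when it is limited.

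\section{Related results}

For a single buyer, Babaioff et al.\ \cite{BNP} show that all pure equilibria are optimal if the buyer is submodular and there are no costs, or if the buyer has a gross substitutes valuation and there are costs. They ask for the price of anarchy of mixed equilibria when the buyer's valuation is uncertain. For finite distributions over gross substitutes valuations, this is the one-buyer case of our main theorem. Lev, Oren, Boutilier and Rosenschein \cite{Lev} let each seller own up to $k$ distinct items and prove a bound of $H_k+1$ for pure equilibria with one submodular buyer. Babaioff, Paes Leme and Sivan \cite{BPS} bound the welfare of best response dynamics for a homogeneous good, again with one buyer. Caragiannis et al.\ \cite{Car} treat several types of buyers who each choose one vendor.

In these results, as in the $H_m$ bound of \cite{BR}, one buyer's purchase never changes what another buyer can get. Sequential purchases do appear in the work of P\'erez-Castrillo and Sotomayor \cite{PS} on the assignment game, with single copies and unit demand buyers. They show that pure equilibria give optimal matchings when buyers report their indifferences to those who follow. Theorem \ref{thm:single}(a) is an analogue of their result. Feldman, Gravin and Lucier \cite{FGL} show that posted prices can secure half of the optimal welfare from sequential XOS buyers, but there the prices are chosen by a planner. We know of no earlier welfare bound for competing sellers who have several copies each and can sell out to combinatorial buyers.

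Gross substitutes valuations are due to Kelso and Crawford \cite{KC}. Gul and Stacchetti \cite{GS} identified them as a maximal domain for the existence of Walrasian equilibria, and Berger, Eden and Feldman \cite{BEF} prove a maximal domain theorem for optimal dynamic pricing. Theorem \ref{thm:maximal} is a statement of this kind for the price of anarchy.

Our proofs borrow several ideas. The chains of substitutions that we have to control resemble vacancy chains in labor markets \cite{BRR}, and we count them using the law of aggregate demand of Hatfield and Milgrom \cite{HM}. Letting a random half of the buyers consume while the other half only observe is familiar from secretary problems \cite{KP}. The calculation that gives $1-1/e$ in Theorem \ref{thm:single}(b) is the one used for first price auctions by Syrgkanis and Tardos \cite{ST}.

\section{Preliminaries and Summary of Results}

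The sellers are $N=[n]$. Seller $i$ has $k_i\ge1$ copies of item $i$, pays a cost $c_i\ge0$ for each copy sold, and posts one price $p_i\ge c_i$. Let $k=\max_i k_i$. The buyers are $M=[m]$. Buyer $j$ wants at most one copy of each item and has a monotone valuation $v_j\colon 2^N\to\mathbb{R}_+$ with $v_j(\emptyset)=0$. We write $p(S)=\sum_{i\in S}p_i$, $v(i|S)=v(S\cup\{i\})-v(S)$ and $z^+=\max\{z,0\}$. The coordinatewise minimum of two vectors is $x\wedge x'$.

After prices are posted, the buyers arrive in some order. Buyer $j$ takes a set $S$ of items still in stock that maximizes $v_j(S)-p(S)$. As in \cite{BR}, ties go to a set of largest size. Remaining ties go to the lexicographically first set under a fixed ranking of the items, which may differ between buyers. This rule is assumed throughout. Example \ref{ex:ties} shows that the remaining ties cannot be left arbitrary.

We allow the valuations to be random. They are then independent, each has finite support, and each valuation in a support has probability at least $\rho$. The \emph{full information} setting is the case $\rho=1$. The pricing $\p$ and the arrival order may also be random, with any joint distribution that is independent of the valuations. A deviation by a seller changes neither the order nor the other prices.

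Let $\sigma_i(\p)$ be the number of copies that seller $i$ sells. A random pricing $\p$ is a \emph{coarse correlated equilibrium} if
\[
\E[(p_i-c_i)\sigma_i(\p)]\ \ge\ (q-c_i)\,\E[\sigma_i(q,\p_{-i})]\qquad\text{for all } i\in N,\ q\ge c_i .
\]
Pure and mixed Nash equilibria are special cases. In an $\epsilon$-equilibrium the inequality may fail by at most $\epsilon$. A pricing is \emph{market clearing} if every copy is sold.

The welfare of an allocation $(S_j)_{j\in M}$ is $\sum_j (v_j(S_j)-c(S_j))$. We write $\SW$ for the expected welfare under $\p$ and $U$ for the expected total utility of the buyers, so $\SW$ is $U$ plus the expected total profit. We write $\OPT$ for the expected welfare of the best allocation that uses at most $k_i$ copies of each item $i$. The \emph{price of anarchy} is the supremum of $\OPT/\SW$ over equilibria. The benchmark in \cite{BR} is the best welfare that a pricing induces. All our bounds hold for that benchmark too, since it is at most $\OPT$ and the good allocations in our lower bounds are induced by prices.

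A valuation $v$ is \emph{gross substitutes} if, whenever $S$ maximizes utility at some prices and some of the prices are raised, there is a new maximizer that contains every item of $S$ whose price did not change. Additive and unit demand valuations are examples, and so is a sum of gross substitutes valuations on disjoint sets of items. We use two characterizations. By Fujishige and Yang \cite{FY}, $v$ is gross substitutes if and only if for all $S,T\subseteq N$ and $i\in S\setminus T$ there is $Z\subseteq T\setminus S$ with $|Z|\le1$ and
\begin{equation}\label{eq:exchange}
v(S)+v(T)\le v\big((S\setminus\{i\})\cup Z\big)+v\big((T\cup\{i\})\setminus Z\big).
\end{equation}
By Reijnierse, van Gellekom and Potters \cite{RGP}, $v$ is gross substitutes if and only if it is submodular and, for all $S$ and all distinct $a,b,d\notin S$, the function $g(T)=v(S\cup T)-v(S)$ satisfies
\begin{equation}\label{eq:triple}
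g(\{a,b\})+g(\{d\})\le\max\big\{g(\{a,d\})+g(\{b\}),\ g(\{b,d\})+g(\{a\})\big\}.
\end{equation}

Replacing $v_j(S)$ by $v_j(S)-c(S)$ and $p_i$ by $p_i-c_i$ leaves all choices, utilities and profits unchanged. It also preserves \eqref{eq:exchange} and submodularity. The proofs in Sections \ref{sec:demand}--\ref{sec:many} do not use monotonicity of the valuations, so in those proofs we take all costs to be zero.

\subsection{Summary of results}

Section \ref{sec:demand} collects properties of a single gross substitutes buyer. Section \ref{sec:single} treats such buyers with full information and one copy per item. There, pure equilibria for a fixed order are optimal, and coarse correlated equilibria obtain at least $1-1/e$ of the optimum.

Section \ref{sec:many} proves our main result, Theorem \ref{thm:main}. For gross substitutes buyers and arbitrary supplies, the price of anarchy of coarse correlated equilibria is at most $40\lceil\log_2k\rceil+4$ with full information, and $O(1+\log(k/\rho))$ in general. Both bounds are tight up to a constant factor.

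Section \ref{sec:maximal} shows that no valuation can be added to the class. Section \ref{sec:order} shows that choosing a fixed arrival order restores neither the existence of pure equilibria nor, for submodular buyers, a welfare bound independent of the size of the market. The following example already shows what goes wrong outside gross substitutes.

\begin{example}\label{ex:sub}
There are three items with one copy each and no costs. Buyer 1 arrives before buyer 2, and $\Lambda>4$ is arbitrarily large.
\begin{center}
\begin{tabular}{c|ccccccc}
sets & 1 & 2 & 3 & 1, 2 & 1, 3 & 2, 3 & 1, 2, 3\\ \hline
$v_1$ & 2 & 2 & 4 & 4 & 4 & 4 & 4\\
$v_2$ & $\Lambda$ & $\Lambda$ & 2 & $\Lambda$ & $\Lambda$ & $\Lambda$ & $\Lambda$
\end{tabular}
\end{center}
Both valuations are submodular. The pricing $(1,1,2)$ is a market clearing pure Nash equilibrium with welfare $6$, while $\OPT\ge\Lambda$.
\end{example}

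\begin{proof}
Buyer 1 is indifferent between $\{1,2\}$ and $\{3\}$ and takes the larger set. Buyer 2 takes item 3. Everything is sold, so no seller gains from a lower price. If seller 3 raises its price, nobody buys item 3. If seller 1 raises its price, buyer 1 switches to $\{3\}$. This releases item 2, which buyer 2 prefers to item 1, so item 1 is unsold. Seller 2 is symmetric.
\end{proof}

\section{The demand of a gross substitutes buyer}\label{sec:demand}

Fix a buyer whose valuation $v$ satisfies \eqref{eq:exchange}. We describe what the buyer is offered by a vector $x\in[0,\infty]^N$, where $x_i=\infty$ means that item $i$ is unavailable. Let $D(x)$ be the set that the buyer chooses and $f(x)=\max_S(v(S)-x(S))$ its utility. The first observation is standard. We prove it because we need it for our exact tie-breaking rule.

\begin{observation}\label{obs:swap}
Let $x'$ be obtained from $x$ by lowering $x_i$. Then either $D(x')=D(x)$, or $i\notin D(x)$ and $D(x')$ is obtained from $D(x)$ by adding $i$ and removing at most one other item. Consequently, for any vectors $x'\le x$:
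\begin{enumerate}
\item[(a)] if $y\in D(x')$ and $x'_y=x_y$, then $y\in D(x)$;
\item[(b)] $|D(x')|\ge|D(x)|$.
\end{enumerate}
\end{observation}

\begin{proof}
Give the item in position $h\ge 1$ of the buyer's ranking the weight $1+2^{-h}$, and let $w(S)$ be the total weight of $S$. Then $T=D(x)$ is the unique set that maximizes the pair $\phi(S)=(v(S)-x(S),\,w(S))$ in lexicographic order. Likewise $S=D(x')$ is the unique maximizer of the corresponding pair $\phi'$.

If $i\notin S$, then $\phi(S)=\phi'(S)\ge\phi'(T)\ge\phi(T)$, so $S=T$. If $i\in S\cap T$, the two sets gain the same amount from the lower price, so again $S=T$. If $i\in S\setminus T$, take $Z$ from \eqref{eq:exchange}. Prices and weights are additive, so
\[
\phi'(S)+\phi(T)\le\phi\big((S\setminus\{i\})\cup Z\big)+\phi'\big((T\cup\{i\})\setminus Z\big).
\]
The first term on the right is at most $\phi(T)$. Hence the second is at least $\phi'(S)$, and $S=(T\cup\{i\})\setminus Z$. Parts (a) and (b) follow by lowering one coordinate at a time.
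\end{proof}

The next lemma compares two arbitrary offers. Every item that is dropped without having become more expensive is matched by a new item that has become cheaper.

\begin{lemma}\label{lem:count}
For all $x,x'\in[0,\infty]^N$,
\[
\big|\{y\in D(x)\setminus D(x') : x'_y\le x_y\}\big|\ \le\ \big|\{y\in D(x')\setminus D(x) : x'_y<x_y\}\big| .
\]
\end{lemma}

\begin{proof}
Let $z=x\wedge x'$. An item $y$ in the left set has $z_y=x'_y$ and $y\notin D(x')$, so $y\notin D(z)$ by Observation \ref{obs:swap}(a). The left set is therefore contained in $D(x)\setminus D(z)$. By part (b), $|D(x)\setminus D(z)|\le|D(z)\setminus D(x)|$. If $y\in D(z)\setminus D(x)$, then part (a) gives $z_y<x_y$. So $z_y=x'_y<x_y$, and part (a) again gives $y\in D(x')$. Thus $y$ is in the right set.
\end{proof}

Define the buyer's \emph{threshold} for item $i$ as $t_i(x)=f(0,x_{-i})-f(\infty,x_{-i})$. It does not depend on $x_i$.

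\begin{observation}\label{obs:threshold}
Let $0\le q<\infty$.
\begin{enumerate}
\item[(a)] If $q<t_i(x)$ then $i\in D(q,x_{-i})$. If $q>t_i(x)$ then $i\notin D(q,x_{-i})$.
\item[(b)] If $x'_{-i}\le x_{-i}$, then $t_i(x')\le t_i(x)$.
\item[(c)] Replacing $x_i$ by $\min\{x_i,q\}$ increases $f(x)$ by exactly $(\min\{t_i(x),x_i\}-q)^+$.
\item[(d)] For every $T\subseteq N$, $v(T)\le f(x)+\sum_{i\in T}t_i(x)$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $A$ be the best utility of a set without $i$. Let $B$ be the best utility of a set with $i$ when $i$ is free. Then $t_i(x)=(B-A)^+$ and $f(q,x_{-i})=\max\{A,B-q\}=A+(t_i(x)-q)^+$. This gives (a) and (c). If $q<t_i(x')$, then $i\in D(q,x'_{-i})$, so $i\in D(q,x_{-i})$ by Observation \ref{obs:swap}(a), and hence $q\le t_i(x)$. This gives (b). For (d), lower the prices in $T$ to zero one at a time. By (b) and (c), the step for $i$ adds at most $t_i(x)$ to the utility, and the final utility is at least $v(T)$.
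\end{proof}

From now on $D_j$, $f_j$ and $t_{j,i}$ refer to buyer $j$. The \emph{actual run} is the sequence of purchases under $\p$. We let $r_j$ be the offer that buyer $j$ sees in it: $r_{j,y}=p_y$ if $y$ is in stock when $j$ arrives, and $r_{j,y}=\infty$ otherwise. Thus $U=\sum_j\E f_j(r_j)$. When a deviation of seller $i$ to a price $q$ is under discussion, the \emph{deviation run} is the sequence of purchases under $(q,\p_{-i})$, and $r'_j$ is the offer that $j$ sees in it.

\section{The case of a single copy of each item}\label{sec:single}

We start with $k=1$, where the constants are better and the argument shows what is needed in general.

\begin{theorem}\label{thm:single}
Suppose that there is full information, all buyers have gross substitutes valuations, and $k=1$.
\begin{enumerate}
\item[(a)] For every fixed arrival order, every pure Nash equilibrium has $\SW=\OPT$.
\item[(b)] Every coarse correlated equilibrium has $\SW\ge(1-1/e)\OPT$.
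\end{enumerate}
\end{theorem}

\begin{observation}\label{obs:onesale}
Let $k=1$. If $q<t_{j,i}(r_j)$ for some buyer $j$, then $\sigma_i(q,\p_{-i})=1$.
\end{observation}

\begin{proof}
Suppose that $i$ is never sold in the deviation run. We claim that at all times, each item $y\ne i$ that is in stock in the deviation run is in stock in the actual run. Suppose that this holds when buyer $h$ arrives, so that $r_h\le(\infty,r'_{h,-i})$. As $h$ does not take $i$ in the deviation run, Observation \ref{obs:swap} gives $D_h(r'_h)=D_h(\infty,r'_{h,-i})$. By part (a) of that observation, an item $y\neq i$ that is in stock in both runs and that $h$ takes in the actual run is also taken in the deviation run. This proves the claim. Now $t_{j,i}(r'_j)\ge t_{j,i}(r_j)>q$, so $j$ buys $i$ in the deviation run, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Let $(O_j)_j$ be an optimal allocation, and let $R_i\ge 0$ be the expected profit of seller $i$. For $i\in O_j$ put $\tau_i=t_{j,i}(r_j)$. Observation \ref{obs:onesale} and the equilibrium condition give $q\Pr[\tau_i>q]\le R_i$ for all $q\ge0$.

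In case (a) nothing is random, so $\tau_i\le R_i$. Observation \ref{obs:threshold}(d) then gives $\OPT\le U+\sum_iR_i=\SW$.

For (b), put $\alpha_i=v_j(i\,|\,O_j\cap[i-1])$ for $i\in O_j$. These numbers sum to $\OPT$, and submodularity gives $\alpha(T)\le v_j(T)$ for $T\subseteq O_j$. Applying Observation \ref{obs:threshold}(d) to $T=\{i\in O_j:\alpha_i>\tau_i\}$, we get $f_j(r_j)\ge\sum_{i\in O_j}(\alpha_i-\tau_i)^+$. It is therefore enough to show that $R_i+\E(\alpha_i-\tau_i)^+\ge(1-1/e)\alpha_i$. This is clear if $\alpha_i\le R_i$. It is also clear if $R_i=0$, since then $\tau_i=0$ almost surely. Otherwise
\[
R_i+\E(\alpha_i-\tau_i)^+\ \ge\ R_i+\int_{R_i}^{\alpha_i}\Big(1-\frac{R_i}{q}\Big)dq\ =\ \alpha_i-R_i\ln\frac{\alpha_i}{R_i}\ \ge\ \Big(1-\frac1e\Big)\alpha_i. \qedhere
\]
\end{proof}

\section{The Limited Supply Setting for an Arbitrary Number of Copies}\label{sec:many}

Our main theorem applies to every random pricing, whether or not it is an equilibrium. We prove it using Lemmas \ref{lem:stock}--\ref{lem:lower}.

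\begin{theorem}\label{thm:main}
Suppose that all possible valuations are gross substitutes. Let $L=\lceil\log_2(k/\rho)\rceil$. Let $\gamma=4$ if $\rho=1$, and $\gamma=32$ otherwise. Let $\p$ be a random pricing with $p_i\ge c_i$ for all $i$, and suppose that
\[
(q-c_i)\,\E[\sigma_i(q,\p_{-i})]\le R_i\qquad\text{for all } i\in N,\ q\ge c_i .
\]
Then
\[
\OPT\ \le\ 2U+\gamma(10L+1)\sum_{i\in N}R_i .
\]
In particular, every coarse correlated equilibrium satisfies $\OPT\le\gamma(10L+1)\SW$.
\end{theorem}

With unlimited supply, a seller who deviates to $q$ sells to every buyer whose threshold exceeds $q$. A fact of this kind drives the $H_m$ bound in \cite{BR}, and Observation \ref{obs:onesale} is its counterpart for one copy. With several copies it fails by a factor of $k$.

\begin{example}\label{ex:chain}
Items $1,\dots,k-1$ have one copy each and price 1. Item $k$ has $k$ copies and price 3. Unit demand buyers $1,\dots,k$ arrive in this order. Buyer $j$ values item $k$ at 2, item $j$ at 1 if $j<k$, and item $j-1$ at 3 if $j>1$.

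In the actual run each buyer $j<k$ takes item $j$, and all $k$ buyers have threshold 2 for item $k$. Suppose that seller $k$ deviates to a price $0<q<2$. Buyer 1 takes item $k$ and leaves item 1. Buyer 2 then takes item 1 and leaves item 2, and so on. Seller $k$ sells only one copy.
\end{example}

So one sale can start a chain of substitutions that takes away all of the seller's other customers. We will measure thresholds in an auxiliary run that anticipates such chains. The same auxiliary run works for every seller and every deviation price.

\subsection{The shadow run}

In this subsection the pricing, the order and the valuations are fixed. Choose an integer $s\ge1$ and label each buyer \emph{active} or \emph{passive}. Give each item $y$ a \emph{reserve} of $\min\{s-1,k_y\}$ imaginary copies. The \emph{shadow run} proceeds alongside the actual run and has no effect on it. When buyer $j$ arrives, its \emph{shadow offer} is
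\[
x_{j,y}=\begin{cases}p_y&\text{if $y$ is in stock in the actual run or the reserve of $y$ is nonempty,}\\ \infty&\text{otherwise.}\end{cases}
\]
Let $K_j=\{y\in D_j(x_j): r_{j,y}=\infty\}$ be the set of items that $j$ would need from the reserves. If $j$ is active, one copy of each item of $K_j$ is removed from its reserve. If $j$ is passive, the reserves do not change. Note that $x_j\le r_j$, with equality when $s=1$.

Fix a seller $i$ and a price $q$, and write $\sigma'=\sigma_i(q,\p_{-i})$. At any time between arrivals, let $a_y$ and $a'_y$ be the stock of $y$ in the actual run and in the deviation run, and let $b_y$ be the size of its reserve. We first compare the two real runs.

\begin{lemma}\label{lem:stock}
\begin{enumerate}
\item[(a)] If $\sigma'<k_i$, then $\sum_{y\ne i}(a'_y-a_y)^+\le\sigma'$ at all times.
\item[(b)] If $q\le p_i$, then $\sigma'\ge\sigma_i(\p)$.
\end{enumerate}
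\end{lemma}

\begin{proof}
Part (b) is trivial if $\sigma'=k_i$, so assume $\sigma'<k_i$. Then $r'_{j,i}=q$ for every $j$. Let $P$ be the sum in (a), which starts at zero. Consider the visit of buyer $j$, and apply Lemma \ref{lem:count} with $x=r_j$ and $x'=r'_j$.

The term of $y$ in $P$ can rise, by one, only if $y\in D_j(r_j)\setminus D_j(r'_j)$ and $a'_y\ge a_y\ge1$ before the visit. Such a $y$ has price $p_y$ in both offers, so it is in the left set of the lemma. An item $y\ne i$ in the right set has $a_y=0$ and is bought in the deviation run, so its term falls by one. Therefore
\[
\text{change in }P\ \le\ \mathbf{1}[i\text{ is in the right set}]-\mathbf{1}[i\text{ is in the left set}].
\]
The first indicator is at most $\mathbf 1[i\in D_j(r'_j)\setminus D_j(r_j)]$, and summing over the buyers gives (a). If $q\le p_i$, the second indicator equals $\mathbf 1[i\in D_j(r_j)\setminus D_j(r'_j)]$. Summing then gives $0\le P\le\sigma'-\sigma_i(\p)$ at the end, which is (b).
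\end{proof}

\begin{lemma}\label{lem:shadow}
Let $W$ be the number of passive buyers $j$ with $t_{j,i}(x_j)>q$. Then $\sigma'\ge\min\{s,k_i,W\}$.
\end{lemma}

\begin{proof}
Assume that $\sigma'<\min\{s,k_i\}$. We show that $W\le\sigma'$. As before, $r'_{j,i}=q$ for all $j$. Consider
\[
P'=\sum_{y\ne i:\ a_y=0}(a'_y-b_y)^+ ,
\]
which starts at zero. An item $y$ enters the sum when it sells out in the actual run. At that moment its reserve is untouched, and Lemma \ref{lem:stock}(a) gives $a'_y\le\min\{\sigma',k_y\}\le b_y$. So each item enters with a zero term, and we need only follow the terms that are present when a buyer arrives.

Suppose that $j$ takes an item $y\ne i$ in the deviation run and $r'_{j,y}<x_{j,y}$. Then $x_{j,y}=\infty$, so $a_y=b_y=0$, and the term of $y$ falls by one. We use this in both of the following cases.

\emph{Buyer $j$ is active.} Apply Lemma \ref{lem:count} with $x=x_j$ and $x'=r'_j$. The term of $y$ can rise, by one, only if $y\in D_j(x_j)\setminus D_j(r'_j)$ and $a'_y\ge b_y\ge1$ before the visit. Such a $y$ has price $p_y$ in both offers, so it is in the left set. The term of every item other than $i$ in the right set falls by one. Hence $P'$ rises by at most one if $j$ buys $i$ in the deviation run, and does not rise otherwise.

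\emph{Buyer $j$ is passive.} The reserves do not change, so no term rises. Suppose moreover that $t_{j,i}(x_j)>q$ but $j$ does not buy $i$ in the deviation run. Call such a buyer \emph{lost}. Apply Lemma \ref{lem:count} with $x=(q,x_{j,-i})$ and $x'=r'_j$. By Observation \ref{obs:threshold}(a), item $i$ is in the left set. So the right set contains an item $y\ne i$, and $P'$ falls by at least one.

Since $P'$ is never negative, the number of lost buyers is at most the number of active buyers who buy $i$ in the deviation run. Every other buyer counted by $W$ is a passive buyer who buys $i$ in that run. Hence $W\le\sigma'$.
\end{proof}

\subsection{Lowering prices one scale at a time}

We return to the setting of Theorem \ref{thm:main}. We may assume that every $R_i$ is positive, by increasing these numbers slightly and taking a limit at the end. Let $R=\sum_iR_i$. A \emph{type} is a pair $\theta=(j,v)$, where $v$ is a possible valuation of buyer $j$. Its \emph{mass} is $\mu_\theta=\Pr[v_j=v]\ge\rho$, and $f_\theta$ and $t_{\theta,i}$ denote its utility and thresholds. With full information, the types are just the buyers and each has mass one.

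For a deterministic price vector $Q$, let $F(Q)=\sum_\theta\mu_\theta f_\theta(Q)$. This is the expected total utility that the buyers would get from an unlimited supply at prices $Q$. Since $v_j(S)\le f_j(Q)+Q(S)$ for every $S$, each finite $Q\ge 0$ satisfies
\begin{equation}\label{eq:dual}
\OPT\le F(Q)+\sum_ik_iQ_i .
\end{equation}
Our aim is to bound $F(Q)$ for $Q_i=\gamma R_i/k_i$. We imagine an outside store with unlimited supply, whose prices start high and are repeatedly halved until they reach this vector. Each halving is justified by a shadow run with about twice the previous reserves. In turn, the store's previous prices limit how much a buyer can gain from a reserve copy. The two effects balance, so that each scale costs only $O(R)$.

For $\ell=0,\dots,L$ define
\[
s_\ell=\lceil2^\ell\rho\rceil,\qquad \lambda_i^\ell=\min\{2^\ell\rho,\,k_i\},\qquad Q_i^\ell=\frac{\gamma R_i}{\lambda_i^\ell},
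\]
and let $Q^{-1}=(\infty,\dots,\infty)$. Then $Q^\ell\le Q^{\ell-1}$, $s_0=1$, $\lambda_i^0=\rho$ and $\lambda_i^L=k_i$. Also
\begin{equation}\label{eq:scales}
\min\{s_\ell-1,k_i\}\le\lambda_i^\ell\le\min\{s_\ell,k_i\},\qquad\text{and}\qquad \lambda_i^\ell Q_i^{\ell-1}\le2\gamma R_i\ \text{ for }\ell\ge1 .
\end{equation}

Label each buyer active or passive by an independent fair coin. Let $x_j^\ell$ be the shadow offer of buyer $j$ for the parameter $s_\ell$. The offers $x_j^\ell$ and $r_j$ are determined by the pricing, the order, and the valuations and coins of the other buyers. They are therefore independent of the valuation and coin of buyer $j$. For a type $\theta=(j,v)$, put
\[
\beta^\ell_{\theta,i}=\Pr\big[t_{\theta,i}(x_j^\ell)>Q_i^\ell\big].
\]
Call $\theta$ \emph{eager} for item $i$ at scale $\ell$ if $\beta^\ell_{\theta,i}>1/2$. The next lemma is the only place where we use the hypothesis on $R_i$.

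\begin{lemma}\label{lem:eager}
The types that are eager for $i$ at scale $\ell$ have total mass less than $\lambda_i^\ell$. In particular, no type is eager at scale $0$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_i^\ell$, $q=Q_i^\ell$, $d=\min\{s_\ell,k_i\}\ge\lambda$ and $\sigma'=\sigma_i(q,\p_{-i})$. Suppose that the eager types have total mass $\mu\ge\lambda$. We show that $\E\sigma'>\lambda/\gamma$. This gives $q\,\E\sigma'>R_i$, a contradiction.

First let $\rho=1$, so that $\lambda=d$ is an integer. Mark $\lambda$ of the eager buyers. Let $Y$ count the marked buyers $j$ that are passive and have $t_{j,i}(x_j^\ell)>q$. By independence, $\E Y>\lambda/4$. Since $Y\le d$, Lemma \ref{lem:shadow} gives $\sigma'\ge Y$, as required.

For general $\rho$, mark each buyer whose realized type is eager with probability $\lambda/(4\mu)$, independently. The number $Z$ of marked buyers is a sum of independent indicators with $\E Z=\lambda/4$. Define $Y\le Z$ as before. Then $\E Y>\lambda/16$, and Lemma \ref{lem:shadow} gives
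\[
\sigma'\ge\min\{d,Y\}\ge Y-(Z-d)^+ .
\]
We have $(Z-d)^+\le Z(Z-1)/(2d)$, because
\[
Z(Z-1)-2d(Z-d)=(Z-d)(Z-d-1)+d(d-1)\ge0
\]
for integers $Z$ and $d$. Independence gives $\E[Z(Z-1)]\le(\E Z)^2$. So $\E(Z-d)^+\le\lambda^2/(32d)\le\lambda/32$, and $\E\sigma'>\lambda/32$.

The last claim holds because $\lambda_i^0=\rho$ and every type has mass at least $\rho$.
\end{proof}

For $\ell=-1,\dots,L$, let
\[
\Psi_\ell=\sum_j\E f_j(r_j\wedge Q^\ell).
\]
This is the total utility when each buyer can combine its actual offer with the outside store. Note that $\Psi_{-1}=U$. The next two lemmas bound the gain from opening the reserves and the gain from lowering the store's prices.

\begin{lemma}\label{lem:reserve}
For $\ell\ge1$, we have $\sum_j\E f_j(x_j^\ell\wedge Q^{\ell-1})\le\Psi_{\ell-1}+4\gamma R$. For $\ell=0$ the same holds without the term $4\gamma R$.
\end{lemma}

\begin{proof}
For $\ell=0$ we have $x_j^0=r_j$, and there is nothing to prove. Let $\ell\ge1$. Write $Q=Q^{\ell-1}$, $x_j=x_j^\ell$ and $S=D_j(x_j\wedge Q)$. The buyer could also take $S$ at the prices $r_j\wedge Q$, so
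\[
f_j(x_j\wedge Q)-f_j(r_j\wedge Q)\le\sum_{y\in S}\big(\min\{r_{j,y},Q_y\}-\min\{x_{j,y},Q_y\}\big).
\]
The term of $y$ is at most $Q_y$, and it is nonzero only if $r_{j,y}=\infty$ and $x_{j,y}<Q_y$. In that case $y\in D_j(x_j)$ by Observation \ref{obs:swap}(a), so $y\in K_j$. The difference is thus at most $Q(K_j)$.

The set $K_j$ is independent of the coin of $j$. By \eqref{eq:scales}, at most $\lambda_y^\ell$ active buyers draw on the reserve of $y$. Hence
\[
\sum_j\Pr[y\in K_j]=2\sum_j\Pr[y\in K_j\text{ and $j$ is active}]\le2\lambda_y^\ell .
\]
It follows that $\sum_j\E\,Q(K_j)\le2\sum_y\lambda_y^\ell Q_y^{\ell-1}\le4\gamma R$.
\end{proof}

\begin{lemma}\label{lem:lower}
For $\ell\ge1$,
\[
\sum_j\E\big[f_j(x_j^\ell\wedge Q^\ell)-f_j(x_j^\ell\wedge Q^{\ell-1})\big]\le\tfrac12\big(F(Q^\ell)-F(Q^{\ell-1})\big)+\gamma R .
\]
For $\ell=0$ the same holds without the term $\gamma R$.
\end{lemma}

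\begin{proof}
For $i=0,\dots,n$, let $z^i$ agree with $Q^\ell$ on items $1,\dots,i$ and with $Q^{\ell-1}$ on the rest. For each type $\theta$, define the deterministic numbers
\[
\Delta_{\theta,i}=f_\theta(z^i)-f_\theta(z^{i-1})=\big(\min\{t_{\theta,i}(z^{i-1}),Q_i^{\ell-1}\}-Q_i^\ell\big)^+ ,
\]
where the second equality is Observation \ref{obs:threshold}(c). Then $0\le\Delta_{\theta,i}\le Q_i^{\ell-1}-Q_i^\ell$ and $\sum_{\theta,i}\mu_\theta\Delta_{\theta,i}=F(Q^\ell)-F(Q^{\ell-1})$. For any offer $x$, the same observation gives
\[
f_\theta(x\wedge z^i)-f_\theta(x\wedge z^{i-1})=\big(\min\{t_{\theta,i}(x\wedge z^{i-1}),x_i,Q_i^{\ell-1}\}-Q_i^\ell\big)^+ .
\]
By Observation \ref{obs:threshold}(b), this quantity is at most $\Delta_{\theta,i}$, and it is zero unless $t_{\theta,i}(x)>Q_i^\ell$.

Now take $x=x_j^\ell$, which is independent of $v_j$, and sum over $i$ and $\theta$. The left side of the lemma is at most $\sum_{\theta,i}\mu_\theta\beta^\ell_{\theta,i}\Delta_{\theta,i}$. The pairs in which $\theta$ is not eager for $i$ contribute at most $\frac12(F(Q^\ell)-F(Q^{\ell-1}))$. By Lemma \ref{lem:eager}, there are no other pairs if $\ell=0$. If $\ell\ge1$, that lemma and \eqref{eq:scales} show that the other pairs contribute at most
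\[
\sum_i\lambda_i^\ell\big(Q_i^{\ell-1}-Q_i^\ell\big)\le\sum_i(2\gamma R_i-\gamma R_i)=\gamma R. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $x_j^\ell\le r_j$, we have $\Psi_\ell\le\sum_j\E f_j(x_j^\ell\wedge Q^\ell)$. Lemmas \ref{lem:reserve} and \ref{lem:lower} then give
\[
\Psi_\ell\le\Psi_{\ell-1}+\tfrac12\big(F(Q^\ell)-F(Q^{\ell-1})\big)+5\gamma R ,
\]
where the last term is absent for $\ell=0$. Sum over $\ell=0,\dots,L$, and use $\Psi_{-1}=U$ and $F(Q^{-1})=0$. As $r_j\wedge Q^L\le Q^L$, we obtain
\[
F(Q^L)\le\Psi_L\le U+\tfrac12F(Q^L)+5\gamma LR .
\]
So $F(Q^L)\le2U+10\gamma LR$. Since $\sum_ik_iQ_i^L=\gamma R$, inequality \eqref{eq:dual} gives $\OPT\le2U+\gamma(10L+1)R$. In a coarse correlated equilibrium we can take $R_i$ to be the expected profit of seller $i$, and then $\SW=U+R$.
\end{proof}

\subsection{Tightness and sellers who learn}

\begin{corollary}\label{cor:tight}
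Over markets with gross substitutes buyers and parameters $k$ and $\rho$, the worst case price of anarchy is $\Theta(1+\log(k/\rho))$. This holds for pure, for mixed and for coarse correlated equilibria.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound we use the monopoly example of \cite{BR}. One seller has $k$ copies and no cost, and buyer $j\in[k]$ has value $1/j$. The price 1 maximizes profit and gives welfare 1, while $\OPT=H_k$. Similarly, let a single buyer have value $1/j$, where $j$ is uniform on $[d]$ and $d=\lfloor1/\rho\rfloor$. The price 1 again maximizes profit, and the ratio is $H_d$. Finally, $\max\{H_k,H_d\}\ge\max\{1,\frac12\ln(k/\rho)\}$.
\end{proof}

Theorem \ref{thm:main} is also informative in markets that have no exact equilibrium. Let $V$ bound every buyer's value for a single item, and let $G$ be a positive integer. Restrict each margin $p_i-c_i$ to the grid $\{0,V/G,2V/G,\dots,V\}$. A margin above $V$ makes no sales. By Lemma \ref{lem:stock}(b), rounding any other margin down to the grid costs seller $i$ at most $k_iV/G$. So a mixed Nash equilibrium of the finite game, which always exists, is a $(kV/G)$-equilibrium of the original game. The sellers can also obtain the guarantee without knowing the valuations.

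\begin{corollary}\label{cor:learn}
Repeat a market with gross substitutes buyers for $T\ge 2$ days, with fresh stock and with fresh independent draws of the valuations and the order each day. Suppose that each seller observes only its own profit and runs the bandit algorithm Exp3 on the grid with $G=\lceil T^{1/3}\rceil$. Then the expected average welfare is at least
\[
\frac{\OPT}{\gamma(10L+1)}-O\Big(V\,T^{-1/3}\sqrt{\log T}\,\sum_ik_i\Big).
\]
\end{corollary}

\begin{proof}
With $A$ actions and rewards in $[0,1]$, Exp3 has expected regret $O(\sqrt{TA\log A})$ against each fixed action, even when the rewards depend on past play \cite{Auer}. Let $\p$ be the pricing on a uniformly random day. It is independent of that day's valuations. The profit of seller $i$ lies in $[0,k_iV]$. Adding the regret and the rounding error, we can take $R_i$ to be its expected average profit plus $O(k_iVT^{-1/3}\sqrt{\log T})$. Now apply Theorem \ref{thm:main}.
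\end{proof}

\section{Buyers whose valuations are not gross substitutes}\label{sec:maximal}

We now show that the failure in Example \ref{ex:sub} can be reproduced with any valuation outside the class, however close to the class it is.

\begin{theorem}\label{thm:maximal}
Let $v$ be a monotone valuation on $N$ with $v(\emptyset)=0$ that is not gross substitutes, and let $C>0$. There is a full information market on $N$, with one copy of each item and no costs, that has a market clearing pure Nash equilibrium with $\OPT>C\cdot\SW$. It has three buyers, who arrive in a fixed order. The first has valuation $v$ and a suitable ranking of the items, the second is unit demand, and the third is additive.
\end{theorem}

The theorem rests on the following lemma. It finds a set $B$ of items that the buyer never gives up just one at a time.

\begin{lemma}\label{lem:B}
For $v$ as in Theorem \ref{thm:maximal}, there are sets $\emptyset\ne B\subseteq X\subseteq N$ and prices $\p\ge0$, positive outside $X$, with the following properties. Call a set \emph{tight} if it maximizes $v(Y)-p(Y)$ over all $Y\subseteq N$.
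\begin{enumerate}
\item[(i)] $X$ is tight, and no tight set has more items than $X$.
\item[(ii)] Each item of $X$ is missing from some tight set.
\item[(iii)] No tight set misses exactly one item of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find prices at which the buyer is willing to give up two items together. In both cases below we rename the items involved as $1,2,3$, write $g(T)=v(S\cup T)-v(S)$, and let $X=S\cup\{1,2\}$. Items of $S$ get price 0. Every item for which no price is specified gets price $v(N)+1$, so it is in no utility maximizing set. By monotonicity, the maximum utility is attained by a superset of $S$.

\emph{Case 1: $v$ is not submodular.} There are $S$ and items $1,2\notin S$ with $g(\{1,2\})>g(\{1\})+g(\{2\})$. Choose $p_1>g(\{1\})$ and $p_2>g(\{2\})$ with $p_1+p_2=g(\{1,2\})$. Then $X$ and $Y_0=S$ both maximize utility.

\emph{Case 2: $v$ is submodular.} Then \eqref{eq:triple} fails for some $S$ and $(a,b,d)=(1,2,3)$. This says exactly that we can choose prices with
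\[
g(1|\{3\})<p_1<g(1|\{2\}),\qquad g(2|\{3\})<p_2<g(2|\{1\}).
\]
Set $p_3=p_1+p_2+g(\{3\})-g(\{1,2\})$, so that $\{1,2\}$ and $\{3\}$ are equally good additions to $S$. By the upper bounds, $\{1\}$ and $\{2\}$ are strictly worse than $\{1,2\}$. Since $p_1<g(1|\{2\})\le g(\{1\})$, the empty set is worse than $\{1\}$. By the lower bounds, $\{1,3\}$ and $\{2,3\}$ are strictly worse than $\{3\}$. Since $p_2>g(2|\{3\})\ge g(2|\{1,3\})$, the set $\{1,2,3\}$ is worse than $\{1,3\}$. So $X$ and $Y_0=S\cup\{3\}$ both maximize utility, and $p_3>v(3|X)\ge0$.

In both cases these conclusions persist when $(p_1,p_2)$ is replaced by $(p_1+z,p_2-z)$, for $z$ in a small open interval around zero. For each such $z$ we now raise the prices in $S$ as far as possible, as in the single buyer equilibria of \cite{BNP}. Define the \emph{slack} of a set $Y$ as the utility of $X$ minus the utility of $Y$. Go through the items $i\in S$ in a fixed order, and raise $p_i$ by the smallest current slack of a set that misses $i$. This step leaves the slack of sets containing $i$ unchanged. It lowers all other slacks by the same amount, keeps them nonnegative, and leaves one of them at zero. In particular, a zero slack stays zero.

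Call the resulting prices $\p(z)$. Property (ii) holds for the items of $S$ by construction, and for items 1 and 2 because of $Y_0$. Property (i) holds as well. Indeed, $X$ is tight, and in Case 1 all tight sets are subsets of $X$. In Case 2 they are subsets of $X\cup\{3\}$, and that set itself has slack $p_3-v(3|X)>0$.

It remains to choose $z$ and $B$. Each step above takes a minimum of finitely many functions of $z$, so $\p(z)$ is piecewise affine with finitely many pieces. Choose $z$ in the interior of a piece, and let $\delta$ be the derivative of $\p(z)$ there. Let $B=\{i:\delta_i\ne0\}$, so that $\{1,2\}\subseteq B\subseteq X$. The slack of a set $Y$ that is tight at $z$ is affine and nonnegative near $z$, and zero at $z$. Its derivative $-\sum_{i\in B\setminus Y}\delta_i$ must therefore vanish. This is impossible if $|B\setminus Y|=1$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
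Take $B$, $X$ and $\p$ from Lemma \ref{lem:B}, and let $\Lambda>v(N)$ be large. Buyer 1 has valuation $v$ and ranks the items of $X$ first. Buyer 2 is unit demand, with value $\Lambda+p_i$ for $i\in B$ and value 0 for the other items. Buyer 3 is additive, with value $p_i$ for $i\notin X$ and value 0 on $X$.

Under $\p$, buyer 1 takes $X$ by (i), buyer 2 takes nothing, and buyer 3 takes $N\setminus X$. The market clears, so no seller gains by lowering its price. Suppose that seller $i$ raises its price to $q>p_i$. If $i\notin X$, buyer 1 still takes $X$, and $q$ exceeds the value of $i$ to the other two buyers. So $i$ is unsold.

Let $i\in X$. By (ii), buyer 1 now takes a set $Y$ that misses $i$ and was tight under $\p$. Buyer 3 does not buy $i$, since $q>0$. For the same reason buyer 2 does not buy it if $i\notin B$. If $i\in B$, then by (iii) another item of $B$ is still in stock, and it gives buyer 2 utility $\Lambda$. Every set containing $i$ gives buyer 2 at most $\Lambda+p_i-q<\Lambda$. So again $i$ is unsold.

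Thus $\p$ is a pure Nash equilibrium. Its welfare $v(X)+p(N\setminus X)$ does not depend on $\Lambda$, while $\OPT\ge\Lambda$.
\end{proof}

Theorems \ref{thm:single} and \ref{thm:maximal} give the following dichotomy.

\begin{corollary}
Let $\mathcal V$ be a class of monotone valuations that contains all additive and all unit demand valuations. Consider full information markets with valuations in $\mathcal V$, single copies, any rankings and a fixed arrival order. The worst case price of anarchy of pure equilibria is $1$ if every member of $\mathcal V$ is gross substitutes, and is infinite otherwise.
\end{corollary}

A buyer who breaks ties arbitrarily can imitate a valuation outside the class. This is why we fixed a lexicographic rule.

\begin{example}\label{ex:ties}
Take four items with one copy each and no costs, all priced at 1, and let $\Lambda$ be large. Buyer 1 comes first and has $v_1(S)=2\min\{|S|,2\}$. Buyer 2 has $v_2(S)=\Lambda\min\{|S\cap\{1,2\}|,1\}+|S\cap\{3,4\}|$. Both valuations are gross substitutes. Suppose that among equally good pairs, buyer 1 prefers $\{1,2\}$ and then $\{3,4\}$. If seller 1 or 2 raises its price, buyer 1 moves to $\{3,4\}$ and buyer 2 takes the cheaper of items 1 and 2. If seller 3 or 4 raises its price, its item is unsold. So this is a market clearing equilibrium with welfare 6, while $\OPT\ge\Lambda$.
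\end{example}

\section{Choosing the order of arrival}\label{sec:order}

Borodin and Rakheja \cite{BR} ask whether every market with submodular buyers has some ordering of the buyers for which equilibrium prices exist. The answer is no. One might also hope that a good ordering prevents the inefficiency of Example \ref{ex:sub}, and this fails as well.

\begin{theorem}\label{thm:order}
There are full information markets with single copies that have the following properties.
\begin{enumerate}
\item[(a)] A market with two gross substitutes buyers, four items and no costs has no pure $\epsilon$-Nash equilibrium for $\epsilon<7$ under either arrival order.
\item[(b)] For every $m\ge2$ and $\eta>0$, a market with $m$ submodular buyers and production costs has, under every fixed arrival order, a pure Nash equilibrium with $\OPT\ge(m-\eta)\SW$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both markets the items are divided into blocks, and each valuation is a sum over the blocks. A buyer's choices in different blocks are then made separately, ties included.

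(a) We take two copies of the first example of \cite{BR}, with the roles of the buyers exchanged. Each block has two items. In each block one buyer is additive with value 16 per item, and the other has value 30 for one item and 45 for both. Each buyer is the additive one in exactly one block. A submodular valuation on two items is gross substitutes, so both sums are gross substitutes.

Given the order, consider the block whose additive buyer comes first, and let its prices be $p_1\le p_2$. If $p_1>16$, at most one item is sold, and an unsold seller gains 16 by moving to the price 16. If $p_1\le16$ and $p_2\le23$, seller 2 gains at least 7 by moving to 30. If $p_1\le16$ and $p_2>23$, seller 1 gains at least 7 by moving to 23.

(b) For each buyer $h$ there is a block with two \emph{main} items of cost 0 and $m$ \emph{spare} items of cost 2. In this block buyer $h$ has a large value $\Lambda$ for any set containing a main item, and value 0 otherwise. Every other buyer values a set with $a$ main items and $b$ spare items at $\min\{4,2a+4b\}$. These valuations are submodular, and $\OPT\ge m\Lambda$.

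Fix an order. Price all spare items at 2. Price the main items at 0 in the block of the first buyer, and at 1 in all other blocks. The first buyer then takes every main item, so $\SW\le\Lambda+4m^2$.

We check the equilibrium conditions in the block of $h$. Only $m-1$ buyers want spare items, and each takes at most one. So each of them finds a spare item at price 2 even after one seller deviates, and a spare item at a higher price is never sold. A main item is already sold, so its seller can gain only by raising the price. If it does so and $h$ is first, then $h$ takes just the other main item, and every later buyer strictly prefers a single spare item. If $h$ is not first, every buyer other than $h$ strictly prefers a single spare item, and $h$ again takes just the other main item. In both cases the deviating seller sells nothing. Taking $\Lambda$ large enough proves the claim.
\end{proof}

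\section{Conclusion and Open problems}

When sellers of distinct items compete in price for sequential gross substitutes buyers who break ties lexicographically, the worst case loss of welfare is logarithmic in the largest supply of one seller. It does not grow with the size of the market. Admitting any other monotone valuation makes the loss unbounded.

We have not determined the constant. With full information, the price of anarchy lies between $H_k$ and $40\lceil\log_2k\rceil+4$, and we do not know whether it equals $H_k$ for pure equilibria. We also do not know whether $1-1/e$ is tight in Theorem \ref{thm:single}(b).

Two other questions seem to need new ideas. The first concerns sellers who own several distinct items, as in \cite{Lev}. Our proof pays for the reserve of each item out of the profit of that item's seller, and this is too expensive when one seller owns many items. The second concerns submodular buyers. Our negative results are about the worst equilibrium under an order that the sellers know. They leave open the price of stability, and the price of anarchy when the order is uniformly random and hidden from the sellers.

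\end{document}
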